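# A Sharp Threshold for Realizing a Graph on Random Points with a Mahalanobis Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a graph $G=(V,E)$ with $n$ vertices and $m$ edges, and a random point $x_u\in\mathbb R^d$ for each vertex. All coordinates are drawn independently from a fixed non-constant sub-Gaussian law, such as a fair bit. We ask whether there are a positive semidefinite matrix $W$ and a number $\theta$ with
$$uv\in E\qquad\text{if and only if}\qquad (x_u-x_v)^TW(x_u-x_v)<\theta .$$
Quader and Russell studied diagonal $W$ and proposed the general case.

We prove a sharp threshold for every graph with no isolated vertices and maximum degree at most $m^{1/4-\eta}$, for any fixed $\eta>0$. The threshold is $d=2\sqrt{\Lambda(G)}$, where $\Lambda(G)$ is the value of an explicit convex quadratic program. It does not depend on the law of the coordinates, and the exponent $1/4$ cannot be increased.

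For a tree obeying this degree bound, the threshold is $\sqrt{8\ln N}$, where $N$ is the number of labeled trees with the same degrees. The same threshold governs realizing the tree as a minimum spanning tree. For trees with arbitrary degrees, we determine the required dimension up to polylogarithmic factors.

## 1 Introduction

Suppose that $n$ objects come with feature vectors and with a graph of known relationships. One way to test whether the features account for the graph is to learn a metric under which the graph can be read off the distances. This has been done for cell types and their differentiation tree [GJP15], and for words and their parse trees [HM19]. A success is informative only if features made of pure noise would have failed.

**Motivation.** Quader and Russell [QR18] turned this concern into a question about random Boolean points and coordinate-weighted Euclidean norms. They proved that $O(n\log n)$ coordinates suffice for any tree, and that a random tree needs at least $n/2$. For graphs of arboricity $a$, they showed that $O(na^2\log n)$ coordinates suffice. They ended by asking about other metrics, naming the Mahalanobis distance, and about sub-Gaussian points and the role of their entropy. We take up these questions for Mahalanobis metrics, that is, for Euclidean distance after an arbitrary linear map.

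**Problem 1.1 (Mahalanobis realization on random points).** Fix a non-constant sub-Gaussian random variable $\xi$. Each vertex $u$ of $G$ receives a point $x_u\in\mathbb R^d$, and all $nd$ coordinates are independent copies of $\xi$. For $W\succeq0$, put $D(u,v)=(x_u-x_v)^TW(x_u-x_v)$. We say that $W$ *realizes* $G$ if there is a $\theta$ such that, for all distinct $u,v$,
$$uv\in E\iff D(u,v)<\theta. \tag{1}$$
Determine the probability $R(G,d)$ that some $W\succeq0$ realizes $G$.

For a tree $T$, let $R_{\rm MST}(T,d)$ be the probability that $T$ is the unique minimum spanning tree (MST) of the points for some $W\succeq0$. Condition (1) makes $T$ the unique MST, so $R_{\rm MST}\ge R$. The MST condition is weaker, since an MST may have edges longer than some non-edges.

### 1.1 Our Contributions

Write $k_u$ for the degree of $u$ and $\Delta$ for the maximum degree. Call $G$ *$\eta$-admissible* if it has no isolated vertices and $\Delta\le m^{1/4-\eta}$. For such a graph, define
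$$t_{uv}=\sqrt{2\ln\frac{m}{k_uk_v}},\qquad \Lambda(G)=\min\Big\{\sum_{uv\in E}(a_u+a_v)^2\ :\ a_u+a_v\ge t_{uv}\ \text{ for all }u,v\in V\Big\}. \tag{2}$$
The constraints include those with $u=v$. Put $d^*(G)=2\sqrt{\Lambda(G)}$. All limits are taken along arbitrary sequences of graphs with $n\to\infty$.

**Theorem 1.1 (Sharp threshold, see Theorems 4.3 and 5.4).** *Fix $\eta,\varepsilon>0$ and let $G$ be $\eta$-admissible. If $d\ge(1+\varepsilon)d^*(G)$, then $R(G,d)\to1$. If $d\le(1-\varepsilon)d^*(G)$, then $R(G,d)\to0$.*

**Theorem 1.2 (Trees, see Theorem 1.1, Claim 3.3 and Theorem 5.5).** *Fix $\eta,\varepsilon>0$. Let $T$ be a tree with $\Delta\le n^{1/4-\eta}$, and let $N=(n-2)!/\prod_u(k_u-1)!$ be the number of labeled trees with its degrees. Both $R(T,d)$ and $R_{\rm MST}(T,d)$ tend to $1$ if $d\ge(1+\varepsilon)\sqrt{8\ln N}$, and to $0$ if $d\le(1-\varepsilon)\sqrt{8\ln N}$.*

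**Theorem 1.3 (Trees with arbitrary degrees, see Theorem 3.2).** *Let $\Delta_1\ge\Delta_2$ be the two largest degrees of a tree $T$. Up to a power of $\ln n$, the dimension needed to realize $T$ in the sense of (1) is $\sqrt{n-\Delta_1}+\Delta_2$.*

**Theorem 1.4 (Hard instances, see Theorem 5.6).** *For each $\eta\in(0,1/12)$ there are connected graphs with $\Delta=\Theta(m^{1/4+\eta})$ and $R(G,d)\to0$ whenever $d\le m^{1/2+2\eta}/\ln^5m$.*

Formula (2) never gives a threshold above $\sqrt{8m\ln m}$. Theorem 1.4 therefore shows that the exponent $1/4$ in Theorem 1.1 is best possible.

**Examples.** Every tree with $\Delta=n^{o(1)}$ has threshold $\sqrt{8n\ln n}$. Every $k$-regular graph with $1\le k\le n^{1/3-\eta}$ has threshold $2\sqrt{nk\ln(n/k)}$. These values hold for Gaussian coordinates and for bits of any fixed bias.

The degrees alone do not determine the threshold. Let $k\approx m^\beta$ with $0<\beta<1/4$, and put $t=\sqrt{2\ln(m/k)}$. A disjoint union of stars with $k$ leaves has $\Lambda=mt^2$. A matching with $m/2$ edges, together with a $k$-regular graph with $m/2$ edges, has the same degrees. Solving (2) for this second graph gives the larger value $\Lambda=mt^2+m(\sqrt{2\ln m}-t)^2$.

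### 1.2 Realizing Graphs

**From distances to levels.** Put $K_{uv}=x_u^TWx_v$ and $a_u=K_{uu}/2-\theta/4$. Then (1) reads
$$uv\in E\iff K_{uv}>a_u+a_v. \tag{3}$$
This gives an informal reading of (2). Suppose $\|W\|_F=1$ and no eigenvalue of $W$ dominates. A typical $K_{uv}$ is then nearly a standard Gaussian, and it exceeds $t_{uv}$ with probability about $k_uk_v/m$. At this level, each vertex has about as many false neighbors as true ones. Slightly above it, the false neighbors are few enough to repair.

Raising the true edges to their levels costs $\sum_{uv\in E}(a_u+a_v)^2$. The available budget is $d^2/4$, the leading term of the statistical dimension of the semidefinite cone [ALMT14].

**The construction.** We form a weighted sum $S$ of the matrices $x_ux_v^T$ over the edges, and take a polynomial approximation to its positive part $S_+$. The mistakes of this metric form a sparse matrix. We correct them on a small set of coordinates kept in reserve.

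### 1.3 Impossibility Results via Couplings

Average the non-edge inequalities in (3) against a coupling of two distributions on $V$. The average of $a_u+a_v$ depends only on the two marginals, so every coupling gives a lower bound on the levels. We construct couplings whose average of $x_ux_v^T$ points far in the direction of $S_+$. After averaging and rescaling, the levels of any realization must then satisfy a version of the constraints in (2).

### 1.4 Related Problems

**Associative memory.** The closest earlier result is due to Barnfield, Kim, Nichani, Lee and Lu [BKN+26]. They prove that an unconstrained bilinear form can match $n$ Gaussian keys to $n$ Gaussian targets above the sharp threshold $d^2=2n\ln n$. The idea of repairing an outer-product construction on reserved coordinates appears in their paper, and their converse also uses a dual certificate. Giorlandino, Goldt and Maillard [GGM26] predicted this threshold independently and treat rank constraints.

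In those works the relation is a perfect matching and the score is not a distance. Here it is a general admissible graph, the matrix must be semidefinite, and the coordinates may be discrete. The terms $K_{uu}$ also give each vertex a level of its own, which leads to the program (2).

**Ellipsoid fitting.** An origin-centered ellipsoid can be passed through about $d^2/4$ independent Gaussian points, and no more [MW26, CPTX26, KS26]. For other sub-Gaussian laws, the constant depends on the fourth moment [KS26]. Problem 1.1 asks for an ellipsoid that separates two classes among $\binom n2$ strongly dependent difference vectors.

**Other areas.** If the points may be chosen freely, the least possible dimension is the sphericity of $G$; see [FM88]. Compressing an adjacency matrix into a sum of random outer products goes back to correlation matrix memories [Koh72] and is analyzed in [Qiu23]. Our Lemma 3.1 is a semidefinite version of that device.

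### 1.5 Organization

Section 2 fixes notation and collects standard tools. Section 3 treats arbitrary trees and evaluates $\Lambda$ for admissible ones. Section 4 gives the realization algorithm. Section 5 contains the sharp lower bounds and the hard instances. The proofs of the technical lemmas are in the appendices.

## 2 Definitions

Realizability is unchanged by a common translation and scaling of the points. We therefore assume $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Both $R$ and $R_{\rm MST}$ are nondecreasing in $d$, because $W$ may ignore coordinates.

Let $X$ be the $n\times d$ matrix with rows $x_u^T$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The Frobenius projection of a symmetric matrix $S$ on the semidefinite cone is $S_+$. Positive constants $c,C$ may change from line to line, and may depend on $\xi$ and other fixed parameters.

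An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-Q})$ for every fixed $Q$. The statement "$Y=o(Z)$ w.o.p." means that $|Y|\le\delta Z$ w.o.p. for each fixed $\delta>0$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for every $Q$ there is a $C$ with $\Pr[|Y|>Z\ln^Cn]=O(n^{-Q})$.

Put $L=\sqrt{\ln m}$. An admissible graph has $m^{3/4}\le n\le2m$ and $L\le t_{uv}\le\sqrt2L$. Every feasible point of (2) has $a_u\ge L/2$, and truncating its entries at $\sqrt2L$ preserves feasibility. We always use a minimizer with entries in $[L/2,\sqrt2L]$. The constant vector $L/\sqrt2$ is feasible, so
$$m\ln m\le\Lambda(G)\le2m\ln m.$$

**Definition 2.1 (Critical regime and weightings).** We are in the *critical regime* if $G$ is $\eta$-admissible and $d=\Theta(\sqrt{m\ln m})$. A *weighting* is a deterministic symmetric $n\times n$ matrix $B$, supported on the edges of $G$, with entries in $[0,4L]$ and $\|B\|_F^2\ge m\ln m$. We associate with it
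$$S=X^TBX,\qquad\sigma=\sqrt d\,\|B\|_F,\qquad H=S/\sigma.$$

In the critical regime, $\|B\|_F=\Theta(d)$, $\sigma=\Theta(d^{3/2})$ and $\|B\|\le4L\Delta\le m^{-\eta/2}\sqrt d$.

**Definition 2.2 (Leaving vertices out).** For a symmetric $n\times n$ matrix $Z$ and a set $U\subseteq V$, let $Z^U$ be $Z$ with the rows and columns in $U$ set to zero.

With $y_i=\sum_{w\notin U}Z_{iw}x_w$, we have
$$X^TZX=X^TZ^UX+\sum_{i,j\in U}Z_{ij}x_ix_j^T+\sum_{i\in U}(x_iy_i^T+y_ix_i^T). \tag{4}$$
For deterministic $Z$, the first term and the vectors $y_i$ are independent of the points in $U$.

**Fact 2.1 (Hanson–Wright inequality [RV13]).** *Let $z$ have independent, centered, unit-variance entries with uniformly bounded sub-Gaussian norms. For every matrix $A$ and $s>0$,*
$$\Pr\big[\,|z^TAz-\operatorname{tr}A|>C(\sqrt s\|A\|_F+s\|A\|)\,\big]\le2e^{-s}.$$

Bilinear forms are covered by concatenating the two vectors. For deterministic $A,w,b$, we obtain
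$$x_u^TAx_v-\mathbf 1_{u=v}\operatorname{tr}A\prec\|A\|_F,\qquad\langle w,x_u\rangle\prec\|w\|,\qquad\|X^Tb\|\prec\sqrt d\,\|b\|. \tag{5}$$

**Fact 2.2.** *The function $\psi(s)=\ln\mathbb Ee^{s\xi}$ satisfies $\psi(s)=s^2/2+O(|s|^3)$, $\psi'(s)=s+O(s^2)$ and $\psi''(s)=O(1)$ on $[-1,1]$. Hence, if $\|w\|\le2$, $\|w\|_\infty\le d^{-2/5}$ and $|s|\le\ln d$, then*
$$\ln\mathbb Ee^{s\langle w,x_u\rangle}=s^2\|w\|^2/2+O(d^{-1/3}).$$

**Lemma 2.3 (Operator norm).** *Let $d\ge\ln^2n$. There is a constant $C_0$ such that, for every deterministic symmetric $Z$, w.o.p.*
$$\|X^TZX-(\operatorname{tr}Z)I\|\le C_0\big(\sqrt d\|Z\|_F+d\|Z\|\big).$$
*If $\pi$ is a probability vector on $V$ with $d\|\pi\|_\infty\le n^{-c}$, then w.o.p. $\sum_u\pi_ux_ux_u^T\preceq2I$ and $\|\sum_u\pi_ux_u\|\le n^{-c/3}$.*

*Proof.* For a unit vector $w$, Fact 2.1 applies to $z=Xw$. Take $s=4d$ and a union bound over a $1/4$-net of the sphere of size at most $9^d$. For the last statement, take $Z=\operatorname{diag}(\pi)$ and use (5) with $\|\pi\|^2\le\|\pi\|_\infty$. ∎

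Let $\mu$ be the semicircle law on $[-2,2]$. It is symmetric and has variance one. The next lemma is proved in Appendix B.

**Lemma 2.4 (Semicircle law).** *In the critical regime, let $B$ be a weighting and $g$ a fixed continuous function. Then w.o.p. $\|H\|\le2C_0$ and $d^{-1}\operatorname{tr}g(H)=\int g\,d\mu+o(1)$. In particular, w.o.p.*
$$\|S_+\|_F=(1+o(1))\,d\,\|B\|_F/\sqrt2. \tag{6}$$

## 3 Realizing a Tree

We begin with a way to write a prescribed matrix into the inner products of the points. For a symmetric $n\times n$ matrix $Z$, define
$$\kappa=\frac{\|Z\|_F}d+\frac{\|Z\|}{\sqrt d},\qquad\operatorname{Enc}(Z)=\frac{X^TZX-(\operatorname{tr}Z)I}{d^2}+\frac{C_0\kappa}{\sqrt d}I.$$

**Lemma 3.1 (Encoding).** *Let $d\ge\ln^2n$ and let $Z$ be deterministic. Then $\operatorname{Enc}(Z)\succeq0$ w.o.p. Uniformly in $Z,u,v$,*
$$x_u^T\operatorname{Enc}(Z)\,x_v=Z_{uv}+C_0\kappa\sqrt d\,\mathbf 1_{u=v}+O_\prec(\kappa).$$

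The proof is in Appendix A. The middle term adds the same constant to every squared distance, so it can be absorbed into $\theta$.

**Theorem 3.2 (Realizing any tree).** *There is a constant $C$, depending only on $\xi$, with the following property. Let $T$ be a tree with largest degrees $\Delta_1\ge\Delta_2$, and let $\rho=\sqrt{n-\Delta_1}+\Delta_2$. If $d\ge\rho\ln^Cn$, then $R(T,d)\to1$. If $1\le d\le\rho/\ln n$, then $R(T,d)\to0$.*

*Proof.* Let $r$ be a vertex of degree $\Delta_1$. Set $Z_{rr}=-1$. For $v\ne r$, set $Z_{vv}=0$ if $v$ is adjacent to $r$, and $Z_{vv}=1$ otherwise. Off the diagonal, set $Z_{uv}=2$ on the edges of $T-r$ and $Z_{uv}=0$ elsewhere. Then $Z_{uu}+Z_{vv}-2Z_{uv}$ is at most $-1$ on edges and at least $0$ on non-edges.

The forest $T-r$ has $n-1-\Delta_1$ edges. Its maximum degree is at most $\Delta_2$, so its spectral radius is at most $2\sqrt{\Delta_2}$. Hence $\kappa\le3\rho/d+5\sqrt{\rho/d}$. For large $C$, all the errors in Lemma 3.1 are below $1/10$ with probability $1-o(1)$. In that case $\operatorname{Enc}(Z)$ realizes $T$.

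The second statement is a counting argument, given in Appendix A. ∎

For admissible trees, the program (2) can be solved asymptotically.

**Claim 3.3.** *If $T$ is an admissible tree, then $\Lambda(T)=\sum_{uv\in E}t_{uv}^2+O(n)=2\ln N+O(n)$.*

*Proof.* By the constraints and Stirling's formula,
$$\Lambda(T)\ge\sum_{uv\in E}t_{uv}^2=2m\ln m-2\sum_uk_u\ln k_u=2\ln N+O(n).$$
For the other direction, take $a_u=\sqrt{2\ln(m/k_u)}-L/\sqrt2$. Concavity of the square root gives
$$\sqrt{\ln(m/k_u)}+\sqrt{\ln(m/k_v)}\ge\sqrt{\ln m}+\sqrt{\ln(m/(k_uk_v))},$$
so $a$ is feasible.

Root the tree. Since $a_v\le L/\sqrt2$, an edge from $v$ to its parent $p$ costs at most $2\ln(m/k_p)$. Each $p$ has at least $k_p-1$ children. The total cost is therefore at most $2m\ln m-2\sum_p(k_p-1)\ln k_p$. Finally, $\sum_p\ln k_p\le2m$. ∎

## 4 Realizing a Graph

Let $G$ be $\eta$-admissible. Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/10$. Choose a polynomial $p$, nonnegative on $\mathbb R$, with
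$$\int p^2\,d\mu=1,\qquad\gamma:=\int s\,p(s)\,d\mu(s)\ge\frac{1+9\delta}{\sqrt2\,(1+\varepsilon)}. \tag{7}$$
The function $\sqrt2\,s_+$ has norm one and gives $\gamma=1/\sqrt2$. So we may take for $p$ the normalized square of a polynomial close to $\sqrt{s_+}$ on $[-2,2]$.

**Algorithm 1: RealizeGraph.** Use $d_1=\lceil(1+\varepsilon)d^*\rceil$ main coordinates and $d_2=\lceil\varepsilon d^*\rceil$ reserved coordinates.

1. Let $a^*$ minimize (2). Call $u$ *low* if $k_u\le m^{\delta^2}$. If there are low vertices, let $u_0$ minimize $a^*$ among them. Put $u'=u_0$ for low $u$, and $u'=u$ otherwise.
2. Set $a_u=a^*_{u'}+2\delta L$. Let $a_0$ be the common value of $a$ on the low vertices, or $0$ if there are none.
3. Set $B_{uv}=a_u+a_v+5\delta L$ on the edges. On the main coordinates, form $H$, $W_1=p(H)/\sqrt{d_1}$ and $K_{uv}=x_u^TW_1x_v$.
4. Mark entries of $K$ as *bad* according to the table below. Let $Z$ equal the target minus $K$ on the bad entries, and zero elsewhere.
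5. On the reserved coordinates, form $W_2=\operatorname{Enc}(Z)$. Output $W_1\oplus W_2$.

| Entry | Bad if | Target |
|---|---|---|
| non-edge $uv$ | $K_{uv}>a_u+a_v+\delta L$ | $a_u+a_v$ |
| edge $uv$ | $K_{uv}<a_u+a_v+4\delta L$ | $B_{uv}$ |
| diagonal $uu$ | $u$ is not low, or $\lvert K_{uu}-\operatorname{tr}W_1\rvert>\delta L$ | $\operatorname{tr}W_1+2(a_u-a_0)$ |

### 4.1 Step One: The Main Coordinates Raise the Edges

We have $k_{u'}\le m^{\delta^2}k_u$, so $t_{u'v'}\ge t_{uv}-2\delta L$. Thus $a_u+a_v\ge t_{uv}+2\delta L$. Since $t_{uv}\ge L$, this gives
$$e^{-(a_u+a_v)^2/2}\le m^{-1-2\delta}k_uk_v. \tag{8}$$
We also have $a_u\le a_u^*+2\delta L$, so $L\le B_{uv}\le(1+9\delta)(a_u^*+a_v^*)$ on every edge. Hence $B$ is a weighting and $\|B\|_F\le(1+9\delta)\sqrt{2\Lambda}$. By (7),
$$\Gamma:=\gamma d_1/\|B\|_F\ge1.$$

For $U\subseteq V$, put $H^U=X^TB^UX/\sigma$ and $W^U=p(H^U)/\sqrt{d_1}$, again on the main coordinates. The next lemma splits $K_{uv}$ into a signal and a noise term whose matrix is independent of $x_u$ and $x_v$. Its proof is in Appendix B.

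**Lemma 4.1 (Signal and noise).** *Let $|U|=O(1)$ and $u,v\in U$, possibly equal. Then w.o.p.*
$$K_{uv}=\Gamma B_{uv}+x_u^TW^Ux_v+o(L).$$
*Moreover, w.o.p. $\operatorname{tr}W^U=\operatorname{tr}W_1+o(1)$, $\|W^U\|_F=1+o(1)$ and $\|W^U\|\le C/\sqrt{d_1}$.*

### 4.2 Step Two: The Mistakes Are Sparse

**Claim 4.2.** *With probability $1-o(1)$, we have $\|Z\|_F\le m^{1/2-c}$ and $\|Z\|\le m^{1/4-c}$.*

*Proof.* Lemma 4.1 and (5) give $Z_{uv}\prec1$. It suffices to show that there are at most $m^{1-c}$ bad entries in all, and at most $m^{1/4-c}$ in each row.

Consider an edge $uv$, or a diagonal entry $u=v$ at a low vertex, and take $U=\{u,v\}$. On the event of Lemma 4.1, this entry can be bad only if
$$|x_u^TW^Ux_v-\mathbf 1_{u=v}\operatorname{tr}W^U|>\delta L/2.$$
By Fact 2.1, this has probability at most $m^{-c}$. At most $2m^{1-\delta^2}$ vertices are not low. So the expected number of bad edges and bad diagonal entries is at most $m^{1-c}$. Each row contains at most $\Delta+1$ of them.

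Now fix an integer $r$, a vertex $u$, and distinct non-neighbors $v_1,\dots,v_r$ of $u$. Take $U=\{u,v_1,\dots,v_r\}$ and $w=W^Ux_u$. By (5) and Lemma 4.1, w.o.p. $\|w\|^2\le1+\delta/16$ and $\|w\|_\infty\le d_1^{-2/5}$.

On the event of Lemma 4.1, the pair $uv_i$ can be bad only if $\langle w,x_{v_i}\rangle>a_u+a_{v_i}$. These $r$ events are independent given $w$. Apply Fact 2.2 with $s=a_u+a_{v_i}\le4L$, and then (8). The conditional probability of the $i$th event is at most
$$\exp\big(-s^2/2+\delta L^2/2+o(1)\big)\le m^{-1-\delta}k_uk_{v_i}.$$
Let $N_u$ count the bad non-edges at $u$. Summing over $v_1,\dots,v_r$ gives
$$\mathbb E\,N_u(N_u-1)\cdots(N_u-r+1)\le(2m^{-\delta}k_u)^r+O(n^{-2}).$$

The case $r=1$ gives $\mathbb E\sum_uN_u=O(m^{1-\delta})$, and Markov's inequality now bounds the total number of bad entries. The case $r=\lceil4/\eta\rceil$ gives $\Pr[N_u\ge\Delta m^{\eta/2}+r]=O(m^{-2})$. A union bound over the rows finishes the proof. ∎

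### 4.3 Main Theorem

**Theorem 4.3 (Realizing a graph).** *Fix $\eta>0$ and $\varepsilon\in(0,1)$. If $G$ is $\eta$-admissible, then Algorithm 1 realizes $G$ with probability $1-o(1)$. Hence $R(G,d)\to1$ for $d\ge(1+3\varepsilon)d^*(G)$.*

*Proof.* Put $K'=K+Z$ and $\tau=\operatorname{tr}W_1-2a_0$. By construction, $|K'_{uu}-\tau-2a_u|\le\delta L$ for every $u$. The difference $K'_{uv}-a_u-a_v$ is at most $\delta L$ on non-edges and at least $4\delta L$ on edges. Therefore
$$K'_{uu}+K'_{vv}-2K'_{uv}\quad\begin{cases}\le2\tau-6\delta L&\text{on edges,}\\ \ge2\tau-4\delta L&\text{on non-edges.}\end{cases}$$

The matrix $Z$ depends only on the main coordinates. Condition on them and assume the conclusion of Claim 4.2. Since $d_2\ge\sqrt m$ for large $m$, Lemma 3.1 applies on the reserved coordinates with $\kappa\le2m^{-c}$.

Thus w.o.p. $W_2\succeq0$, and every squared distance under $W_1\oplus W_2$ equals $K'_{uu}+K'_{vv}-2K'_{uv}$ plus a common constant plus $o(1)$. The gap of $2\delta L$ absorbs this error. Finally, $W_1\succeq0$ because $p\ge0$. ∎

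## 5 Impossibility Results

A *coupling* of probability vectors $\pi,\pi'$ on $V$ is a nonnegative array $(\nu_{uv})$ with row sums $\pi$ and column sums $\pi'$. Below, the marginals are deterministic, while the coupling may depend on the points.

### 5.1 Two Couplings

The first coupling gives a small gain for every $W$. The second gives the full gain in one prescribed direction. Both lemmas are proved in Appendix C.

**Lemma 5.1 (A coupling for every direction).** *There is a constant $c_1>0$, depending only on $\xi$, with the following property. Suppose $d\ge\ln^2n$ and $d\|\pi\|_\infty,\,d\|\pi'\|_\infty\le n^{-c}$. With probability at least $1-n^{-c'}$, for some $c'>0$, every symmetric $W$ admits a coupling with*
$$\nu_{uv}\le2\pi_u\pi'_v,\qquad\sum_{u,v}\nu_{uv}\,x_u^TWx_v\ge c_1\|W\|_F.$$

Call $(\pi,\pi')$ a *spread pair* if the two supports are disjoint and all entries are at most $m^{-2/3}$. Its *height* is
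$$t=\sqrt{-2\ln\big(m\|\pi\|_\infty\|\pi'\|_\infty\big)}.$$
For an admissible graph, $\frac23\ln m\le t^2\le2\ln(4m)$.

**Lemma 5.2 (A tilted coupling).** *Work in the critical regime and fix $\delta\in(0,1/4)$. Let $(\pi,\pi')$ be a spread pair of height $t$. Let $M$ be a deterministic symmetric matrix with $\|M\|_F=1$ and $\|M\|\le C/\sqrt d$. With probability at least $1-m^{-c}$, there is a coupling with*
$$\nu_{uv}\le m^{-1-c},\qquad\Big\|\sum_{u,v}\nu_{uv}\,x_ux_v^T-(1-2\delta)tM\Big\|_F\le m^{-c}.$$

The direction we need is $S_+$, which depends on the points. We remove this dependence by leaving out the two supports.

**Proposition 5.3.** *Work in the critical regime and fix $\delta\in(0,1/4)$. Let $B$ be a weighting and put $M=S_+/\|S_+\|_F$. Let $(\pi,\pi')$ be a spread pair of height $t$ whose supports meet at most $m/\ln^2m$ edges of positive weight. With probability at least $1-m^{-c}$, every $W\succeq0$ with $\|W\|_F=1$ admits a coupling with*
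$$\nu_{uv}\le m^{-1-c},\qquad\sum_{u,v}\nu_{uv}\,x_u^TWx_v>(1-3\delta)\,t\,\langle W,M\rangle.$$

*Proof.* Let $U$ be the union of the supports and put $S^U=X^TB^UX$. We have $\|B-B^U\|_F=O(d/\ln m)$ and $\|B-B^U\|\le2\|B\|$. By Lemma 2.3, w.o.p.
$$\|S-S^U\|_F\le\sqrt d\,\|S-S^U\|=O(d^2/\ln m),\qquad\|S^U\|=O(d^{3/2}).$$
Projection on a convex set is $1$-Lipschitz, and $\|S_+\|_F=\Theta(d^2)$ by (6). So w.o.p. the matrix $M^U=S^U_+/\|S^U_+\|_F$ satisfies $\|M-M^U\|_F=O(1/\ln m)$ and $\|M^U\|\le C/\sqrt d$.

The matrix $M^U$ is independent of the points in $U$, so Lemma 5.2 applies to it conditionally. Put $\omega=\langle W,M\rangle\ge0$. Since $t=O(L)$, the resulting coupling has value at least $(1-2\delta)t\omega-o(1)$, uniformly in $W$. This suffices when $t\omega\ge c_1$. When $t\omega<c_1$, use the coupling of Lemma 5.1, whose entries are at most $2m^{-4/3}$. ∎

### 5.2 Graphs

**Theorem 5.4 (Below the threshold).** *Fix $\eta>0$ and $\varepsilon\in(0,1)$. If $G$ is $\eta$-admissible and $d\le(1-\varepsilon)d^*(G)$, then $R(G,d)\to0$.*

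*Proof.* By monotonicity, take $d=\lfloor(1-\varepsilon)d^*\rfloor$.

*Degree classes.* Let $V_i=\{u:2^i\le k_u<2^{i+1}\}$, and write $i(u)$ for the class of $u$. Repeatedly delete a class whose total degree in the remaining induced subgraph is below $m/\ln^2m$. This removes $O(m/\ln m)$ edges. Let $E'$ be the set of remaining edges, and let $i,j$ range over the remaining classes. Define
$$t_{ij}=\sqrt{2\ln(m/2^{i+j})},\qquad\Lambda'=\min\Big\{\sum_{uv\in E'}(\alpha_{i(u)}+\alpha_{i(v)})^2:\ \alpha_i+\alpha_j\ge t_{ij}\text{ for all }i,j\Big\}.$$
Take a minimizer $\alpha^*$ with entries in $[L/2,\sqrt2L]$. Giving every deleted vertex the value $\sqrt2L$ extends it to a feasible point of (2). Hence $\Lambda'\ge\Lambda-O(m)=(1-o(1))\Lambda$.

Put $B_{uv}=\alpha^*_{i(u)}+\alpha^*_{i(v)}\in[L,3L]$ on $E'$, and zero elsewhere. This is a weighting with $\|B\|_F^2=2\Lambda'$. First-order optimality says that every feasible $\alpha$ satisfies
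$$\sum_{uv\in E'}B_{uv}(\alpha_{i(u)}+\alpha_{i(v)})\ge\Lambda'. \tag{9}$$

*The marginals.* Put $\beta_i=\sum_{u\in V_i}\sum_vB_{uv}$, and let $\pi_i(u)=\beta_i^{-1}\sum_vB_{uv}$ for $u\in V_i$. Then $\|\pi_i\|_\infty\le6\cdot2^i\ln^2m/m$.

Let $q=\lceil\ln^3m\rceil$. Lay the masses of $\pi_i$ side by side along $[0,1]$, and cut this interval into $q$ equal parts. This writes $\pi_i$ as the average of probability vectors $\pi_{i,l}\le q\pi_i$, indexed by $l\in\mathbb Z_q$.

Every mass of $\pi_i$ is much smaller than $1/q$. Hence $(\pi_{i,l},\pi_{j,l+2})$ is a spread pair, even when $i=j$. Its height is at least $(1-o(1))t_{ij}$, and its supports meet $O(m/q)$ edges of $E'$. There are $O(\ln^5m)$ such pairs. With probability $1-o(1)$, Proposition 5.3 holds for all of them with $\delta=\varepsilon/8$, and (6) holds. Assume this from now on.

*The contradiction.* Suppose that $W$ realizes $G$. It is nonzero, so we may take $\|W\|_F=1$. Let $K$ and $a$ be as in (3), and put
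$$\omega=\langle W,M\rangle,\qquad s=\sum_{uv\in E'}(K_{uv}-a_u-a_v).$$
Every term of $s$ is positive. All other pairs of distinct remaining vertices have $K_{uv}\le a_u+a_v$. So each of our couplings satisfies
$$\sum_{u,v}\nu_{uv}K_{uv}\le\langle\pi_{i,l},a\rangle+\langle\pi_{j,l+2},a\rangle+m^{-1-c}s.$$
Average over $l$, and set $\alpha_i=\langle\pi_i,a\rangle+m^{-1-c}s$. We obtain
$$\alpha_i+\alpha_j>(1-\varepsilon/2)\,t_{ij}\,\omega\qquad\text{for all }i,j. \tag{10}$$

Since $W\succeq0$, we have $\langle W,S\rangle\le\langle W,S_+\rangle=\omega\|S_+\|_F$. Using $B_{uv}\ge L$ on $E'$ and $\sum_i\beta_i\le6Lm$, we get
$$\frac\omega2\|S_+\|_F\ge\sum_{uv\in E'}B_{uv}K_{uv}\ge\sum_i\beta_i\langle\pi_i,a\rangle+Ls\ge\sum_i\beta_i\alpha_i=\sum_{uv\in E'}B_{uv}(\alpha_{i(u)}+\alpha_{i(v)}).$$
By (10) the right side is positive, so $\omega>0$. The vector $\alpha/((1-\varepsilon/2)\omega)$ is then feasible, and (9) gives
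$$\|S_+\|_F\ge2(1-\varepsilon/2)\Lambda'. \tag{11}$$
By (6), the left side is $(1+o(1))d\sqrt{\Lambda'}$. Thus $d\ge(1-\varepsilon/2-o(1))d^*$, contrary to our choice of $d$. ∎

### 5.3 Minimum Spanning Trees

**Theorem 5.5 (MST realization).** *Fix $\eta>0$ and $\varepsilon\in(0,1)$. If $T$ is an $\eta$-admissible tree and $d\le(1-\varepsilon)d^*(T)$, then $R_{\rm MST}(T,d)\to0$.*

*Proof.* Take $d=\lfloor(1-\varepsilon)d^*\rfloor$ and $\ell=\lceil m/\ln^4m\rceil$. Let $E_j$ consist of the edges $uv$ with $2^j\le\max(k_u,k_v)<2^{j+1}$.

*Pairing blocks of edges.* Treat each $j$ separately. Root $T$ at a vertex $r$ such that each component of $T-r$ contains at most half of $E_j$. Such a vertex is found by walking towards the heavy component for as long as one exists.

List the edges of $E_j$ that do not meet $r$, component by component, keeping edges with the same parent consecutive. Cut blocks of length $\ell$ from the start of the list. Pair each block with its translate by $\lceil|E_j|/2\rceil+\ell$, for as long as that translate fits in the list. The paired blocks are disjoint and cover all but $O(\ell)$ edges of $E_j$. No component of $T-r$ meets both blocks of a pair.

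For each $j$, a vertex meets at most three blocks: one as a child and at most two as a parent. There are $O(\ln m)$ values of $j$. So only $O(\ln^3m)$ pairs have endpoints of total degree above $m/\ln^2m$. Discard these pairs. The remaining blocks cover all but $O(m/\ln m)$ edges of $T$.

Give each covered edge of $E_j$ the weight $B_{uv}=t_j:=\sqrt{2\ln(m/2^j)}$, which is at least $t_{uv}$. Give all other edges weight zero. This is a weighting, and Claim 3.3 gives $\Lambda':=\|B\|_F^2/2\ge\Lambda(T)-O(m)$.

*The marginals.* For paired blocks $P,P'$, let $\pi$ be the law of the child endpoint of a uniform edge of $P$. Let $\pi'$ be the law of the parent endpoint of a uniform edge of $P'$. Then $\|\pi\|_\infty=1/\ell$ and $\|\pi'\|_\infty\le2^{j+1}/\ell$. So $(\pi,\pi')$ is a spread pair of height at least $(1-o(1))t_j$. With probability $1-o(1)$, Proposition 5.3 holds with $\delta=\varepsilon/8$ for every pair of blocks in both orders, and (6) holds.

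*The contradiction.* Suppose $T$ is the unique MST under $W$. Then $W\ne0$, and we normalize $\|W\|_F=1$. Put $\omega=\langle W,M\rangle$.

Let $vp\in P$ have child $v$, and let $w$ be in the support of $\pi'$. Replacing $vp$ by $vw$ gives another spanning tree, so $D(v,p)\le D(v,w)$. Equivalently,
$$K_{vp}-K_{pp}/2+K_{ww}/2\ge K_{vw}.$$
Average this inequality against the coupling. Then add the corresponding inequality with $P$ and $P'$ exchanged. The diagonal terms cancel, so the mean of $K$ over the edges of $P\cup P'$ exceeds $(1-\varepsilon/2)t_j\omega$.

Summing over the pairs gives
$$\frac\omega2\|S_+\|_F\ge\sum_{uv\in E}B_{uv}K_{uv}>(1-\varepsilon/2)\,\omega\Lambda'.$$
Thus $\omega>0$ and (11) holds. This contradicts (6) as before. ∎

### 5.4 Hard Instances

Fix $\eta\in(0,1/12)$, and define $b\in(1,2)$ by $1/(2+b)=1/4+\eta$. Take a tree on $r=\lceil k^b\rceil$ vertices with maximum degree $3$ and diameter $O(\ln r)$. Replace each vertex by an independent set of size $k$, called a *part*, and each edge by a complete bipartite graph. The resulting graph $G_k$ has $n=rk$, $m=(r-1)k^2$ and $\Delta=3k=\Theta(m^{1/4+\eta})$.

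**Theorem 5.6.** *If $d\le m^{1/2+2\eta}/\ln^5m$, then $R(G_k,d)\to0$ as $k\to\infty$.*

*Proof.* Take the largest such $d$, so that $d=\Theta(k^2/\ln^5k)$ and $d/n\le n^{-c}$. Assume the conclusions of Lemmas 2.3 and 5.1 with $\pi=\pi'$ uniform on $V$. Suppose that $W$ and $\theta$ realize $G_k$. Then $W\ne0$ and $\theta>0$.

For a part $A$, let $z_A$ be the centroid of its points $W^{1/2}x_u$, and let $v_A$ be their mean squared distance from $z_A$. The mean of $D$ over $A\times A'$ is
$$v_A+v_{A'}+\|z_A-z_{A'}\|^2.$$
Each part is independent, so $v_A\ge\theta(k-1)/(2k)$. For adjacent parts the mean is below $\theta$. It follows that $\|z_A-z_{A'}\|^2\le\theta/k$ for adjacent parts, and that $v_A\le\theta(k+1)/(2k)$ for every part.

Let $\bar D$ be the mean of $D$ over $V\times V$. The triangle inequality along the tree gives $\bar D\le\theta(1+C\ln^2k/k)$.

The coupling of Lemma 5.1 puts mass at most $8/r$ on edges and diagonal pairs. Also, the mean of the points has norm $o(1)$. Therefore
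$$\theta(1-8/r)\le\sum_{u,v}\nu_{uv}D(u,v)\le\bar D-c_1\|W\|_F.$$
Since $r\ge k$, this yields $\|W\|_F\le C\theta\ln^2k/k$. On the other hand,
$$\theta\le2\bar D\le8\operatorname{tr}W\le8\sqrt d\,\|W\|_F.$$
Together these give $d\ge ck^2/\ln^4k$, a contradiction. ∎

## 6 Conclusions

For graphs with no isolated vertices and maximum degree at most $m^{1/4-\eta}$, one deterministic quadratic program gives the dimension at which a Mahalanobis metric can fit the graph to noise. For trees in this range, the answer is determined by the number of trees with the same degrees. It does not change if we ask only for a minimum spanning tree.

**Future work.** We expect the formula $\sqrt{8\ln N}$ to hold for trees with degrees up to $n^{1/2-\eta}$. Beyond the admissible range, we have determined the dimension only up to polylogarithmic factors. The graphs $G_k$ are highly structured, and a pseudorandomness assumption might replace our degree bound. We also leave open the threshold for dense random graphs, for metrics of bounded rank, and for bits whose bias depends on $n$.

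## A Omitted Proofs for Realizing Trees

**Proof of Lemma 3.1.** Semidefiniteness follows from Lemma 2.3. Take $U=\{u,v\}$ in (4), and put $Y=X^TZ^UX-(\operatorname{tr}Z^U)I$.

By Lemma 2.3, w.o.p. $\|Y\|_F\le C_0d^2\kappa$. Fact 2.1, applied to all $nd$ coordinates with the matrix $I_d\otimes Z^U$, gives $\operatorname{tr}Y\prec\sqrt d\|Z\|_F$. Since $Y$ is independent of $x_u$ and $x_v$, (5) gives $x_u^TYx_v\prec d^2\kappa$.

For $i\in U$, we have $\langle x_u,x_i\rangle=d\,\mathbf 1_{u=i}+O_\prec(\sqrt d)$ and $\langle x_u,y_i\rangle\prec\sqrt d\|Z\|$. The same bounds hold with $v$ in place of $u$. So the two sums in (4) contribute $d^2Z_{uv}+O_\prec(d^{3/2}\|Z\|)$. The difference $(\operatorname{tr}Z-\operatorname{tr}Z^U)I$ contributes $O_\prec(d\|Z\|)$.

After division by $d^2$, all these errors are $O_\prec(\kappa)$. The last term of $\operatorname{Enc}(Z)$ contributes $C_0\kappa\sqrt d\,\mathbf 1_{u=v}+O_\prec(\kappa)$. ∎

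**Proof of the lower bound in Theorem 3.2.** As in [QR18], we count linear separations. By the Sauer–Shelah lemma, a $q$-dimensional space of functions on $s$ points has at most $\sum_{i\le q}\binom si$ different sets of negativity. Since $d\ge1$, we have $\rho\ge\ln n$.

*Case 1: $\Delta_2\ge\rho/2$.* Let $r,r'$ be distinct vertices of degrees $\Delta_1,\Delta_2$, and put $s=\Delta_2-1$. Because $T$ is a tree, each of them has $s$ neighbors outside the closed neighborhood of the other.

The function $D(r,v)-D(r',v)$ is affine in $x_v$. In a realization, it is negative on the first set of $s$ points and positive on the second. As $d=o(s)$, affine functions cut out only $e^{o(s)}$ subsets of these $2s$ points. By exchangeability, every $s$-subset is equally likely to be among them. Hence $R(T,d)\le e^{o(s)}/\binom{2s}s\to0$.

*Case 2: $\sqrt{n-\Delta_1}\ge\rho/2$.* Put $s=n-1-\Delta_1$. The function $D(u,v)-\theta$ is linear in $(W,\theta)$. So at most $n^{2(d^2+1)}=e^{o(s)}$ graphs are realizable on any fixed points.

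Root $T$, and let $c_v$ be the number of children of $v$. The tree has at most $n\prod_vc_v!$ automorphisms, so it has at least $(n-1)!/\prod_vc_v!$ labeled copies. This multinomial coefficient is at least $2^s$: if its parts are added in decreasing order, each part $c_v$ after the first multiplies it by at least $2^{c_v}$. All labeled copies are equally likely to be realizable. Hence $R(T,d)\le e^{o(s)}2^{-s}\to0$. ∎

## B Omitted Proofs for Realizing Graphs

**Proof of Lemma 2.4.** The norm bound follows from Lemma 2.3, since $\operatorname{tr}B=0$ and $\sqrt d\|B\|=o(\|B\|_F)$. For the limit law, we use the standard Schur complement argument.

Fix $z$ with $\operatorname{Im}z>0$, and put $s=d^{-1}\operatorname{tr}(H-z)^{-1}$. Let $y\in\mathbb R^n$ be the $i$th column of $X$, and let $X'$ consist of the other columns. Put
$$J=(X'^TBX'/\sigma-z)^{-1},\qquad A=BX'JX'^TB/\sigma^2.$$
Then
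$$\big((H-z)^{-1}\big)_{ii}=(H_{ii}-z-y^TAy)^{-1}.$$

Lemma 2.3, applied to $B^2$, gives $\|X'^TB^2X'/\sigma^2-I/d\|=o(1/d)$ w.o.p. Hence $\operatorname{tr}A=d^{-1}\operatorname{tr}J+o(1)$, and this is $s+o(1)$ by eigenvalue interlacing. Also, $A$ has rank below $d$ and norm $O(1/d)$, so $\|A\|_F=O(d^{-1/2})$.

The vector $y$ is independent of $A$. Fact 2.1 gives $y^TAy=s+o(1)$ and $H_{ii}=o(1)$ w.o.p. Averaging over $i$, we get $s=-(z+s)^{-1}+o(1)$.

Since $\operatorname{Im}s\ge0$, it follows that w.o.p. $s$ is within $o(1)$ of the root of $s^2+zs+1=0$ in the upper half-plane. That root is $\int(x-z)^{-1}d\mu(x)$. The real and imaginary parts of the functions $(x-z)^{-1}$ span a dense subspace of the continuous functions on any compact interval. This proves the claim for $g$, and (6) is the case $g(x)=x_+^2$. ∎

**Proof of Lemma 4.1.** Write $d=d_1$, $A=H^U$ and $F=H-A$. By Lemma 2.3, w.o.p. both $H$ and $A$ have norm at most $2C_0$. The rank of $F$ is at most $2|U|$, so $\operatorname{tr}H^l-\operatorname{tr}A^l=O(1)$ for each fixed $l$. Together with Lemma 2.4, this proves the statements about $W^U$. It also gives $\operatorname{tr}A^l=d(\mu_l+o(1))$, where $\mu_l$ is the $l$th moment of $\mu$.

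By (4),
$$\sigma F=\sum_{i,j\in U}B_{ij}x_ix_j^T+\sum_{i\in U}(x_iy_i^T+y_ix_i^T),\qquad\|y_i\|\prec\sqrt{\Delta d}.$$
Hence $\|F\|\prec\sqrt{\Delta/d}$.

Expand $x_u^T(A+F)^kx_v$ for a fixed $k$. The terms with at least two factors $F$ are $O_\prec(d\cdot\Delta/d)=O_\prec(\Delta)$. For the terms with one factor, condition on the points outside $U$. By (5), for $i,j\in U$,
$$x_i^TA^lx_j=\mathbf 1_{i=j}\operatorname{tr}A^l+O_\prec(\sqrt d),\qquad y_i^TA^lx_j\prec\sqrt{\Delta d}.$$
Since $\sigma=\Theta(d^{3/2})$, we obtain
$$x_u^TH^kx_v=x_u^TA^kx_v+\frac{B_{uv}}\sigma\sum_{l=0}^{k-1}\operatorname{tr}A^l\,\operatorname{tr}A^{k-1-l}+O_\prec(\Delta).$$

The semicircle moments satisfy the Catalan recursion $\sum_{l=0}^{k-1}\mu_l\mu_{k-1-l}=\mu_{k+1}$. Sum over the monomials of $p$ and divide by $\sqrt d$. The middle term becomes
$$(\gamma+o(1))\,dB_{uv}/\|B\|_F=\Gamma B_{uv}+o(L).$$
The error becomes $O_\prec(\Delta/\sqrt d)=O_\prec(m^{-\eta})$. ∎

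## C Omitted Proofs for the Impossibility Results

Both couplings come from one construction. Given an array $\phi_{uv}$, define
$$r_u=\sum_v\pi'_v\phi_{uv},\qquad r'_v=\sum_u\pi_u\phi_{uv},\qquad\bar r=\sum_u\pi_ur_u,\qquad\tilde\phi_{uv}=\phi_{uv}-r_u-r'_v+\bar r.$$
If $h>0$ and $\tilde\phi\ge-h$, then $\nu_{uv}=\pi_u\pi'_v(1+\tilde\phi_{uv}/h)$ is a coupling. With $\bar x=\sum_u\pi_ux_u$ and $\bar x'=\sum_v\pi'_vx_v$, it satisfies
$$\sum_{u,v}\nu_{uv}x_ux_v^T=\bar x\bar x'^T+\frac1h\sum_{u,v}\pi_u\pi'_v\,\phi_{uv}\,(x_u-\bar x)(x_v-\bar x')^T. \tag{12}$$
In both lemmas, Lemma 2.3 shows that w.o.p. $\|\bar x\|,\|\bar x'\|\le n^{-c}$.

**Proof of Lemma 5.1.** For a unit vector $w$, the variable $\langle x_u,w\rangle$ has variance one and bounded fourth moment. So $\mathbb E|\langle x_u,w\rangle|\ge2c_2$ for some $c_2>0$ depending only on $\xi$. The symmetrization and contraction inequalities [LT91] give, with independent signs $\epsilon_u$,
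$$\mathbb E\sup_{\|w\|\le1}\Big|\sum_u\pi_u\big(|\langle x_u,w\rangle|-\mathbb E|\langle x_u,w\rangle|\big)\Big|\le4\,\mathbb E\Big\|\sum_u\epsilon_u\pi_ux_u\Big\|\le4\sqrt{d\|\pi\|_\infty}.$$
By Markov's inequality, with probability at least $1-n^{-c'}$,
$$\sum_u\pi_u|\langle x_u-\bar x,w\rangle|\ge c_2\|w\|\qquad\text{for all }w,$$
and the same holds for $\pi'$ and $\bar x'$.

Let $g$ be an independent standard Gaussian vector, so that $\|y\|\ge\mathbb E_g|\langle y,g\rangle|$ for every $y$. For every symmetric $W$,
$$\begin{aligned}\sum_{u,v}\pi_u\pi'_v\big|(x_u-\bar x)^TW(x_v-\bar x')\big|&\ge c_2\sum_v\pi'_v\|W(x_v-\bar x')\|\\&\ge c_2\,\mathbb E_g\sum_v\pi'_v|\langle x_v-\bar x',Wg\rangle|\\&\ge c_2^2\,\mathbb E_g\|Wg\|\ \ge\ c_2^2\|W\|_F/\sqrt3.\end{aligned}$$
The last step uses Hölder's inequality and $\mathbb E\|Wg\|^4\le3\|W\|_F^4$.

Let $\phi_{uv}$ be the sign of $(x_u-\bar x)^TW(x_v-\bar x')$, and take $h=4$. Then $|\tilde\phi|\le4$, so $0\le\nu_{uv}\le2\pi_u\pi'_v$. Since $|\bar x^TW\bar x'|=o(\|W\|_F)$, identity (12) proves the lemma with $c_1=c_2^2/8$. ∎

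**Proof of Lemma 5.2.** Put $\lambda=(1-2\delta)t$ and
$$\phi(x,y)=\exp\big(\lambda x^TMy-\lambda^2/2\big)\,\mathbf 1\{x^TMy\le(1+\delta)\lambda\},\qquad\phi_{uv}=\phi(x_u,x_v).$$
Since $(1+2\delta)\lambda^2\le(1-2\delta)t^2$, we have $0\le\phi\le\Phi:=e^{t^2/2-\delta t^2}\le4m$. The definition of $t$, and the bounds $\|\pi\|_\infty,\|\pi'\|_\infty\ge1/(2m)$, give
$$\Phi\|\pi\|_\infty\|\pi'\|_\infty\le m^{-1-c},\qquad\Phi\|\pi\|_\infty\le m^{-c},\qquad\Phi\|\pi'\|_\infty\le m^{-c}. \tag{13}$$

*Conditional means.* Let $x,y$ be independent random points. Call $x$ *typical* if $w=Mx$ satisfies $|\|w\|^2-1|\le d^{-2/5}$ and $\|w\|_\infty\le d^{-2/5}$. By (5), this holds w.o.p. For typical $x$ and $0\le s\le2\lambda$, Fact 2.2 gives
$$\mathbb E_ye^{s\langle w,y\rangle}=e^{s^2/2}\big(1+O(d^{-1/3})\big).$$

Tilt the law of $y$ by a density proportional to $e^{\lambda\langle w,y\rangle}$. The coordinates remain independent, with means $\psi'(\lambda w_i)$ and bounded variances. So the tilted mean is within $O(d^{-1/3})$ of $\lambda w$. For every unit vector $z$, the tilted second moment of $\langle z,y\rangle$ is $O(\lambda^2)$.

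By the exponential Markov inequality with parameter $\delta\lambda$, the tilted probability of $\langle w,y\rangle>(1+\delta)\lambda$ is at most $2e^{-\delta^2\lambda^2/2}\le m^{-c}$. By Cauchy–Schwarz, removing this event changes the tilted mean by at most $m^{-c}$ in every direction. Thus, for typical $x$,
$$\mathbb E_y\phi(x,y)=1+O(m^{-c}),\qquad\mathbb E_y[\phi(x,y)\,y]=\lambda Mx+e(x),\quad\|e(x)\|\le m^{-c}. \tag{14}$$
The same statements hold with $x$ and $y$ exchanged.

Define $e(x)$ for all $x$ by the identity in (14). Since $\phi\le4m$, atypical points contribute $O(n^{-Q})$, for every $Q$, to each expectation below. In particular, $\mathbb E\|e(x)\|^2\le m^{-c}$.

*The mean matrix.* Let $Y=\sum_{u,v}\pi_u\pi'_v\phi_{uv}x_ux_v^T$. The supports are disjoint, so $\mathbb EY=\lambda M+\mathbb E[x\,e(x)^T]$. The coordinates of $x$ are orthonormal in $L^2$. Bessel's inequality therefore gives
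$$\|\mathbb EY-\lambda M\|_F^2\le\mathbb E\|e(x)\|^2\le m^{-c}.$$

*The variance.* Two summands of $Y$ with no common vertex are independent. If they share exactly one vertex, their covariance, before weighting, is at most
$$\mathbb E\big[\|x\|^2\,\|\mathbb E_y[\phi y]\|^2\big]=O(d\lambda^2).$$
The second moment of one summand is $\mathbb E[\phi^2\|x\|^2\|y\|^2]=O(\Phi d^2)$. Here we used $\mathbb E\phi\le2$ and the fact that $\|x\|^2\le2d$ w.o.p. By (13) and $d^2=O(m\ln m)$,
$$\mathbb E\|Y-\mathbb EY\|_F^2\le Cm^{-2/3}d\lambda^2+C\Phi\|\pi\|_\infty\|\pi'\|_\infty d^2\le m^{-c}.$$
By Markov's inequality, $\|Y-\lambda M\|_F\le m^{-c}$ with probability at least $1-m^{-c}$.

*The marginals.* Given a typical $x_u$, the number $r_u$ is a sum of independent terms in $[0,m^{-c}]$, by (13). Its mean is $1+O(m^{-c})$, by (14). The same holds for $r'_v$. By the Chernoff bound, w.o.p. all of $r_u$, $r'_v$ and $\bar r$ lie within $\zeta=m^{-c'}$ of $1$, for some $c'>0$.

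We may therefore take $h=1+3\zeta$. The resulting coupling satisfies $\nu_{uv}\le(1+\Phi)\pi_u\pi'_v\le m^{-1-c}$. The sum on the right of (12) equals
$$Y-\bar x\Big(\sum_v\pi'_vr'_vx_v\Big)^T-\Big(\sum_u\pi_ur_ux_u\Big)\bar x'^T+\bar r\,\bar x\bar x'^T.$$
The two vectors in parentheses have norm $O(1)$, by Cauchy–Schwarz and Lemma 2.3. So the last three terms have Frobenius norm at most $m^{-c}$, as does $\bar x\bar x'^T$. Dividing by $h$ changes $Y$ by $O(\zeta\lambda)$. Hence $\|\sum_{u,v}\nu_{uv}x_ux_v^T-\lambda M\|_F\le m^{-c}$. ∎
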